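\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Eval}{\mathcal{E}^{\mathrm{val}}_\delta}
\newcommand{\Epol}{\mathcal{E}^{\mathrm{pol}}_\delta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
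\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Statistical Price of Time Inconsistency in\\ Continuous-Time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether an equilibrium of a time-inconsistent control problem is intrinsically harder to learn than an optimum, and we compute by how much. A learner runs $N$ episodes of a diffusion with unknown drift and controlled volatility. Its regret budget $R$ is a power of $N$ strictly between $\sqrt N$ and $N$. For sufficiently smooth drifts, an optimal value can be learned with mean squared error $O(1/N)$. We prove that the local minimax error for an equilibrium value is instead $(\cI^2+o(1))/(2R)$. The constant $\cI$ is a weighted $L^1$ norm of the solution to a forward Volterra equation driven by the disagreement between the agent's selves. It also governs the performance of the learned policy, and it is attained by exploring essentially one direction in each state. Without a budget, the minimax rate over $C^k$ drifts is $N^{-1+1/k}$ as soon as $\cI>0$. For the mean-variance equilibrium in a Black--Scholes market with Sharpe ratio $\kappa$, the constant grows with the horizon $T$ like $\exp(27\kappa^2T/128)$.
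\end{abstract}

\section{Introduction}

Non-exponential discounting, mean-variance criteria and state-dependent preferences make an agent disagree with her future selves. Following \cite{S1955}, one then looks for an equilibrium of the game among these selves. In continuous time, it is described by the extended Hamilton--Jacobi--Bellman (HJB) system of \cite{BKM2017}. When the model is unknown, the equilibrium has to be learned from data, as \cite{DDJ2023} did for the mean-variance problem.

Recently, \cite{GHY2026} proposed a learning algorithm for general time-inconsistent preferences. They view the equilibrium as the optimum of an auxiliary time-consistent problem, whose reward is updated by a fixed point iteration. They solve that problem by the deterministic policy gradient method of \cite{CGZ2025}, which explores only near the current action. Their last experiment compares exponential with slightly non-exponential discounting. The learned quantities fluctuate much more in the second case, and they attribute this to the fixed point iteration. This suggests a question that, to the best of our knowledge, has not been posed: \emph{does time inconsistency force a loss of accuracy on every learning algorithm, and if so, how large is the loss?} Three lines of work bear on it.

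\begin{itemize}
\item \textbf{Computation of equilibria}: \cite{HYZ2026} and \cite{CW2026} prove convergence of entropy-regularized policy iteration in known models. \cite{Z2026} bounds the discretization and optimization errors of a model-free scheme with drift control. \cite{LMW2026} establish global well-posedness of the equilibrium HJB equation with controlled diffusion. See also \cite{D2026} on discretization near a given smooth equilibrium and \cite{W2026} on feedback effects in exploratory equilibria. We are not aware of a statistical lower bound in this literature.

\item \textbf{The envelope theorem}: In a time-consistent problem, a policy error affects the value only at second order. This quadratic gap underlies the regret bounds of \cite{STZ2021}. For the same reason, the maximum of a smooth regression function can be estimated at the parametric rate by sequential sampling \citep{BGZ2012}, while its location cannot \citep{PT1990}. The envelope theorem is known to fail under time inconsistency; see \cite{HL2001}.

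\item \textbf{Regret versus inference}: Low regret limits the accuracy with which one can estimate treatment effects \citep{SW2023} or model parameters \citep{GB2024}. \cite{KZ2014} obtain regret lower bounds by comparing regret with Fisher information. The targets in these works concern actions that the agent does not wish to take. Our target is the value of the policy that she does wish to follow.
\end{itemize}

\textbf{Our work}.\quad We show that the loss is intrinsic and determine it exactly. We allow controlled volatility and all three sources of time inconsistency. The auxiliary problem supplies a natural nonnegative regret, which is the usual one in the undiscounted time-consistent case. Let the regret over $N$ episodes be at most $R=N^{1/q}$, with $1<q<2$, and let the drift range over a small $C^k$ ball, with $k$ large. Theorems \ref{thm:lower} and \ref{thm:upper} give the following minimax mean squared errors, where $\tau=O(1/k)$.
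\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & time-consistent & time-inconsistent, $\cI>0$\\ \hline
value, budget $R$ & $O(1/N)$ & $(1+o(1))\,\cI^2/(2R)$\\
performance of the learned policy, budget $R$ & $\le R^{-2+2\tau+o(1)}$ & $(1+o(1))\,\cI^2/(2R)$\\
value, no budget & $O(1/N)$ & $\asymp N^{-1+1/k}$
\end{tabular}
\end{center}
In the last column, $N\to\infty$ first and then the radius of the ball tends to zero. Thus accuracy is determined by the number of episodes in a time-consistent problem and by the regret in a time-inconsistent one. The constant $\cI$ is given in Definition \ref{def:I}. Apart from degenerate cases, it is positive exactly when commitment has a first-order benefit for the initial self.

The mechanism is as follows. Change the slope of the drift in the action, without changing the drift at the equilibrium action. Data generated by the equilibrium policy cannot detect this tilt. Every self nevertheless adjusts her action, the earlier selves respond, and the initial value moves at first order. Detecting the tilt requires deviations, whose information and regret are both quadratic in their size.

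Our statistical tools are classical: the van Trees inequality \citep{GL1995}, one-step estimation \citep{BKRW1993}, and perturbations and finite differences in the spirit of \cite{PT1990}. Volterra estimates for the equilibrium condition also appear in earlier work, for instance in \cite{LMW2026}. The new results are the separation above, its sharp constant, the exploration design that attains it, and the growth of the constant in the mean-variance problem.

Section \ref{sec:model} sets up the learning problem. Section \ref{sec:sens} differentiates the equilibrium value with respect to the drift. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:alg} gives an algorithm that attains them. Section \ref{sec:example} treats two applications.

\paragraph{Notations.} Let $\cD=[0,T]\times\R^n$. The space $C^k$ consists of functions with bounded continuous derivatives up to order $k$ in all variables. We write $\cH^0=C^{1/4,1/2}(\cD)$ and $\cH^2=C^{5/4,5/2}(\cD)$ for the parabolic H\"older spaces of bounded functions, and $W^0=L^2(\cD)$ and $W^2=W^{1,2}_2(\cD)$ for the Sobolev spaces. The $L^2$ pairing and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. We set $|v|_H^2=v^\top Hv$ and $\omega_y(x)=(1+|x-y|^2)^{1/2}$. For a family $\varphi=(\varphi^{s,y})_{(s,y)\in\cD}$ of functions on $\cD$, its diagonal is $[\varphi](t,x)=\varphi^{t,x}(t,x)$. Operators act on $(t,x)$ with $(s,y)$ frozen. We write $e(\cdot,\mu)$ for $(t,x)\mapsto e(t,x,\mu(t,x))$. Constants $c,C>0$ may change from line to line.

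\section{Problem Formulations}\label{sec:model}

\subsection{The Time-Inconsistent Control Problem}

Let the action space $\cA\subset\R^d$ be a compact cube, and let the state in $\R^n$ follow
\begin{equation}\label{eq:X}
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,
\end{equation}
where $W$ is an $n$-dimensional Brownian motion and $X_0$ has density $\nu$. Set $\Sigma=\sigma\sigma^\top$ and
\[
\cL^a\varphi=\partial_t\varphi+b(t,x,a)\cdot\partial_x\varphi+\tfrac12\operatorname{Tr}\big(\Sigma(t,x,a)\partial_{xx}\varphi\big).
\]
A \emph{policy} is an $\cA$-valued function $\mu\in\cH^0$, and \eqref{eq:X} is understood in the weak sense. For a pair $(b,\mu)$, define
\[
f^{s,y}(t,x)=\Ex_{t,x}\Big[\int_t^Tr(s,y,u,X_u,\mu(u,X_u))\,du+F(s,y,X_T)\Big],\qquad g(t,x)=\Ex_{t,x}[X_T].
\]
The reward of the self at $(t,x)$ is $V(t,x)=f^{t,x}(t,x)+G(x,g(t,x))$, and the initial performance is
\[
\cJ(b,\mu)=\int V(0,y)\nu(y)\,dy.
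\]
We write $G=G(y,z)$. The self at $(s,y)$ ranks actions at $(t,x)$ by
\[
A^{s,y}(t,x,a)=r(s,y,t,x,a)+\cL^aU^{s,y}(t,x),\qquad U^{s,y}=f^{s,y}+\partial_zG(y,g(s,y))\cdot g.
\]
The \emph{advantage rate} is $A(t,x,a)=A^{t,x}(t,x,a)$. The linear equations for $f$ and $g$ give $A(\cdot,\mu)=0$.

\begin{definition}
A policy $\mu$ is an equilibrium for the drift $b$ if $A\le0$ on $\cD\times\cA$.
\end{definition}

This is the extended HJB system of \cite{BKM2017}. Indeed, $A=\cL^aV+\tilde r$, where
\[
\tilde r(t,x,a)=r(t,x,t,x,a)-\cL^a[f]+[\cL^af]-\cL^a\big(G(x,g)\big)+\partial_zG(x,g)\cdot\cL^ag
\]
is the reward of the auxiliary problem in \cite{GHY2026}.

We fix a reference drift $b_0$ and a compact cube $Q\subset\R^n$ on which the drift is unknown, and put $\cO=[0,T]\times Q$. The next assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The functions $b_0$ and $\sigma$ belong to $C^j$ for all $j$, and $\Sigma\ge cI$. The density $\nu$ is bounded, and bounded away from zero on $Q$.
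\item[(ii)] The functions $r(s,y,t,x,a)$, $F(s,y,x)$ and $G(y,x)$ are smooth. For some $m\ge0$, they and each of their derivatives are $O(\omega_y(x)^m)$.
\item[(iii)] The drift $b_0$ has an equilibrium $\mu_0$ that belongs to $C^j$ for all $j$, takes values in a compact subset of the interior of $\cA$, and satisfies $A(t,x,a)\le-c|a-\mu_0(t,x)|^2$.
\end{itemize}
\end{assumption}

Section \ref{sec:example} shows that (ii) covers linear rewards and the mean-variance criterion. We call the problem \emph{time-consistent} if $G=0$, $r=e^{-\alpha(t-s)}r_0(t,x,a)$ and $F=e^{-\alpha(T-s)}F_0(x)$, up to additive terms free of $(x,a)$.

\subsection{Learning under a Regret Budget}

For an integer $k\ge4$, the unknown drift belongs to
\[
\cB_\delta=\{b:\ \|b-b_0\|_{C^k}\le\delta,\ \ b=b_0\text{ for }x\notin Q\}.
\]
The radius $\delta>0$ is always taken sufficiently small. By Proposition \ref{prop:sens} below, every $b\in\cB_\delta$ has a unique equilibrium $\mu^b$ near $\mu_0$. Let $A^b$ be its advantage rate and $\cV(b)=\cJ(b,\mu^b)$ its value.

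A \emph{learner} knows $\sigma,r,F,G,\nu$ and $\cB_\delta$, and runs $N$ episodes of \eqref{eq:X} with fresh initial states and noise. Its action $a^i_t\in\cA$ in episode $i$ is a non-anticipative functional of all states observed so far and of an independent random seed. We require only weak existence and uniqueness in law. By Girsanov's theorem, this requirement does not depend on $b$. The learner's \emph{regret} is
\begin{equation}\label{eq:regret}
\operatorname{Reg}(b)=-\Ex_b\sum_{i=1}^N\int_0^TA^b(t,X^i_t,a^i_t)\,dt\ \ge0.
\end{equation}
It adds up what each self loses by her own deviation. By It\^o's formula, with $V$ and $\tilde r$ computed at $(b,\mu^b)$,
\[
\operatorname{Reg}(b)=\sum_{i=1}^N\Ex_b\Big[V(0,X^i_0)-\int_0^T\tilde r(t,X^i_t,a^i_t)\,dt-V(T,X^i_T)\Big].
\]
So it is the ordinary regret in the auxiliary problem.

At the end, the learner returns a number $\hat v$ or a policy $\hat\pi$. The two minimax risks are
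\[
\Eval(N,R)=\inf\sup_{b\in\cB_\delta}\Ex_b|\hat v-\cV(b)|^2,\qquad
\Epol(N,R)=\inf\sup_{b\in\cB_\delta}\Ex_b|\cJ(b,\hat\pi)-\cV(b)|^2.
\]
Both infima run over learners with $\operatorname{Reg}(b)\le R$ for all $b\in\cB_\delta$. The second loss is two-sided because an equilibrium need not maximize $\cJ$.

\section{Differentiating the Equilibrium Value via an Adjoint Equation}\label{sec:sens}

For a pair $(b,\mu)$, let $p(t,x;u,z)$ be the transition density of the state, and set
\[
S\varphi(t,x)=\Ex_{t,x}\int_t^T\varphi(u,X_u)\,du,\qquad \rho(t,x)=\int\nu(y)p(0,y;t,x)\,dy.
\]
We use three standard facts about uniformly parabolic operators with coefficients in $\cH^0$. The constants depend only on $n$, $T$, the ellipticity and the norms of the coefficients.
\begin{itemize}
\item[(P1)] The equation with zero terminal value is uniquely solvable, and the solution operator is bounded from $\cH^0$ to $\cH^2$ and from $W^0$ to $W^2$. A zeroth-order term is allowed. See \citet[Chapter IV]{LSU1968} and \citet[Chapter 5]{K2008}.
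\item[(P2)] The density $p$ has two-sided Gaussian bounds \citep{MPZ2021}. In particular, $c\le\rho\le C$ on $\cO$.
\item[(P3)] If the coefficients belong to $C^j$ for all $j$, then
\[
|\partial_t^i\partial_x^jp(t,x;u,z)|\le C_{ij}(u-t)^{-(n+2i+j)/2}e^{-c_{ij}|z-x|^2/(u-t)};
\]
see \citet[Chapter 9]{F1964}.
\end{itemize}

We introduce the curvature, the marginal value of the state, and the disagreement:
\[
H=-\partial_{aa}A(\cdot,\mu),\qquad P=[\partial_xU],\qquad \Delta^{s,y}=\partial_aA^{s,y}(\cdot,\mu).
\]
The first-order condition for an equilibrium is $\Phi(b,\mu):=[\Delta]=0$. Off the diagonal, $\Delta^{s,y}(t,x)$ is the direction in which the self at $(s,y)$ would like to move the action at $(t,x)$.

Let $B\varphi=\partial_a\cL^a\varphi|_{a=\mu}$, and let $G_{jl}=\partial_{z_jz_l}G(x,g(t,x))$. For $v:\cD\to\R^d$ and $w:\cD\to\R^n$, define
\begin{align*}
Kv&=[BS(\Delta\cdot v)]+\sum_{j,l}G_{jl}\,Bg_j\,S(Bg_l\cdot v),\\
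K'w&=[BS(\partial_xU\cdot w)]+\sum_{j,l}G_{jl}\,Bg_j\,S(\partial_xg_l\cdot w).
\end{align*}
Finally, set
\[
\Gamma(t,x)=\int\nu(y)p(0,y;t,x)\Delta^{0,y}(t,x)\,dy,
\]
and define $\Gamma'$ in the same way with $\partial_xU^{0,y}$ in place of $\Delta^{0,y}$.

\begin{lemma}\label{lem:diff}
The following holds on a ball around $(b_0,\mu_0)$ in $C^4\times\cH^0$.
\begin{itemize}
\item[(i)] The maps $\Phi$, with values in $\cH^0$, and $\cJ$ have Lipschitz Fr\'echet derivatives. In the direction $(e,v)$,
\begin{align}
D\Phi&=-(H-K)v+\partial_ae(\cdot,\mu)^\top P+K'e(\cdot,\mu),\label{eq:DPhi}\\
D\cJ&=\langle\Gamma,v\rangle+\langle\Gamma',e(\cdot,\mu)\rangle.\label{eq:DJ}
\end{align}
\item[(ii)] The operators $K,K'$ are bounded on $\cH^0$ and on $L^2$, and are Lipschitz in $(b,\mu)$ in both operator norms. Also $\Gamma,\Gamma',\rho\in L^2$ and $H,P\in\cH^0$ are Lipschitz in $(b,\mu)$.
\end{itemize}
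\end{lemma}

\begin{proof}
For $j\in\{0,2\}$, let $\cY^j$ and $\cZ^j$ be the spaces of families with finite norms
\begin{align*}
\|\varphi\|_{\cY^j}&=\sum_{|i|\le n+2}\operatorname*{ess\,sup}_{s,y}\big\|\omega_y^{-m}\partial^i_{s,y}\varphi^{s,y}\big\|_{\cH^j},\\
\|\varphi\|_{\cZ^j}^2&=\sum_{|i|\le n+2}\int_{\cD}\big\|\omega_y^{-m-n}\partial^i_{s,y}\varphi^{s,y}\big\|_{W^j}^2\,ds\,dy,
\end{align*}
where the derivatives in $(s,y)$ are weak derivatives. We record three properties.

(a) \emph{The operator $S$ maps $\cY^0$ to $\cY^2$ and $\cZ^0$ to $\cZ^2$.} The operator $\cL^\mu$ commutes with $\partial^i_{s,y}$. Conjugating it by a power of $\omega_y$ only adds lower-order terms, which are bounded in $\cH^0$ uniformly in $y$. So (P1) applies. In each of the scales $\cH,W,\cY,\cZ$, the operator $S$ is the inverse of $-\cL^\mu$ on functions with zero terminal value. Hence it depends smoothly, in operator norm, on the coefficients $b(\cdot,\mu),\Sigma(\cdot,\mu)\in\cH^0$.

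(b) \emph{The diagonal map is bounded from $\cY^0$ to $\cH^0$ and from $\cZ^0$ to $L^2$, and $\varphi\mapsto\int\nu(x)[\varphi](0,x)\,dx$ is bounded on $\cZ^2$.} The first claim follows from the Lipschitz dependence on $(s,y)$. For the other two, Sobolev embedding in $(s,y)$ gives
\[
|[\varphi](t,x)|^2\le C\sum_{|i|\le n+2}\int_0^T\int_{|y-x|\le1}|\partial^i_{s,y}\varphi^{s,y}(t,x)|^2\,dy\,ds.
\]
We integrate this over $(t,x)$, or over $x$ at $t=0$. In the second case we use the trace map $W^2\to L^2(\R^n)$ and $\nu\in L^2(\R^n)$.

(c) \emph{Multiplication is bounded from $\cY^0\times\cH^0$ to $\cY^0$ and from $\cY^0\times L^2$ to $\cZ^0$.} This holds because $\cH^0$ is an algebra and $\int\omega_y(x)^{-2n}dy$ is a finite constant.

The substitution $(e,\mu)\mapsto e(\cdot,\mu)$ maps bounded subsets of $C^1\times\cH^0$ to bounded subsets of $\cH^0$. By Taylor's formula with integral remainder, it has a locally Lipschitz derivative on $C^3\times\cH^0$. We apply this to $b,\partial_ab,\Sigma$ and $\partial_a\Sigma$. The same argument applies to $r$ and $\partial_ar$ with values in $\cY^0$, and to the derivatives of $G$ at $(x,g)$ as functions of $g-x\in\cH^0$. Since
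\[
f=F+S\big(r(\cdot,\mu)+\cL^\mu F\big),\qquad g=x+Sb(\cdot,\mu),
\]
properties (a)--(c) show that $f\in\cY^2$, $g-x\in\cH^2$, $\Phi$ and $\cJ$ have Lipschitz derivatives. They also show that $H$ and $P$ are Lipschitz.

Denote derivatives in the direction $(e,v)$ by a dot, and put $\bar e=e(\cdot,\mu)$. Differentiating the linear equations for $f$ and $g$ gives
\[
\dot f=S\big((\partial_ar(\cdot,\mu)+Bf)\cdot v+\partial_xf\cdot\bar e\big),\qquad \dot g_l=S(Bg_l\cdot v+\partial_xg_l\cdot\bar e).
\]
Therefore
\[
\dot f^{s,y}+\partial_zG(y,g(s,y))\cdot\dot g=S(\Delta^{s,y}\cdot v+\partial_xU^{s,y}\cdot\bar e).
\]
Taking the diagonal at time zero and integrating against $\nu$ gives \eqref{eq:DJ}. Adding $\sum_{j,l}G_{jl}(s,y)\dot g_l(s,y)g_j$ gives $\dot U^{s,y}$. Since $D\Phi=-Hv+\partial_ae(\cdot,\mu)^\top P+[B\dot U]$, we obtain \eqref{eq:DPhi}.

For (ii), the factors $\partial_zG(y,g(s,y))$ in $\Delta$ and $\partial_xU$ commute with $BS$, and on the diagonal they become multipliers in $\cH^0$. After they are taken out, $K,K'$ and the functionals $\langle\Gamma,\cdot\rangle$, $\langle\Gamma',\cdot\rangle$, $\langle\rho,\cdot\rangle$ are finite sums of compositions of $B$, multipliers, and the maps in (a)--(c). Each factor is Lipschitz in $(b,\mu)$.
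\end{proof}

With controlled volatility, $B$ has order two, so that $BS$ is not smoothing. The vanishing of $\Delta$ on the diagonal compensates for this.

\begin{lemma}\label{lem:inv}
At $(b_0,\mu_0)$, the operators $H-K$ and $H-K^*$ are invertible on $L^p(\cD)$ for $1\le p\le\infty$, with consistent inverses. Moreover, $H-K$ is invertible on $\cH^0$.
\end{lemma}

\begin{proof}
For $v\in\cH^0$ we have $Kv(t,x)=\int_t^T\int\mathsf k(t,x;u,z)v(u,z)\,dz\,du$, where
\begin{equation}\label{eq:kernel}
\mathsf k(t,x;u,z)=Bp(t,x;u,z)\,\Delta^{t,x}(u,z)^\top+p(t,x;u,z)\sum_{j,l}(G_{jl}Bg_j)(t,x)\,Bg_l(u,z)^\top.
\end{equation}
The derivatives of $\Delta^{t,x}(u,z)$ in $(t,x)$ are $O(\omega_x(z)^m)$, and $\Delta^{u,z}(u,z)=0$. Thus
\[
|\Delta^{t,x}(u,z)|\le C(u-t+|z-x|)\,\omega_x(z)^m.
\]
The function $g-x$ is smooth with bounded derivatives, because the coefficients are. By (P3), for $i+j\le1$,
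\begin{equation}\label{eq:kbound}
|\partial_t^i\partial_x^j\mathsf k(t,x;u,z)|\le C(u-t)^{-(n+1+2i+j)/2}e^{-c|z-x|^2/(u-t)}.
\end{equation}
By Young's inequality, $H^{-1}K$ has norm at most $C\lambda^{-1/2}$ with respect to $\|e^{\lambda t}v\|_{L^p}$. The same holds for $H^{-1}K^*$ with respect to $\|e^{-\lambda t}v\|_{L^p}$. For large $\lambda$, the Neumann series proves the first claim.

Next take $t\le t'$ and $x,x'$ with $\ell=|x-x'|+|t-t'|^{1/2}\le1$. Split the time integral at $u=t'+\ell^2$. Using \eqref{eq:kbound} with $i=j=0$ before this time and with $i+j=1$ after it, we get
\[
|Kv(t,x)-Kv(t',x')|\le C\|v\|_\infty\Big(\ell+\int_{\ell^2}^{T+1}\big(\ell\theta^{-1}+\ell^2\theta^{-3/2}\big)d\theta\Big)\le C\ell^{1/2}\|v\|_\infty.
\]
So $K$ maps $L^\infty$ to $\cH^0$. For $w\in\cH^0$, the bounded solution $v=H^{-1}(w+Kv)$ therefore belongs to $\cH^0$.
\end{proof}

A superscript $b$ will denote evaluation at $(b,\mu^b)$.

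\begin{proposition}\label{prop:sens}
Every $b$ in a $C^4$ ball around $b_0$ has a unique equilibrium $\mu^b$ in a fixed $\cH^0$ neighborhood of $\mu_0$. On this ball, the following holds.
\begin{itemize}
\item[(i)] The maps $b\mapsto\mu^b$ and $b\mapsto\cV(b)$ have Lipschitz derivatives. Uniformly in $(b,t,x,a)$,
\begin{equation}\label{eq:quad}
-A^b(t,x,a)=\tfrac12|a-\mu^b(t,x)|_{H^b}^2+O\big(|a-\mu^b(t,x)|^3\big).
\end{equation}
\item[(ii)] The functions $\Lambda^b=(H^b-K^{b*})^{-1}\Gamma^b$ and $M^b=\Gamma'^{\,b}+(K'^{\,b})^*\Lambda^b$ are Lipschitz in $b$ with values in $L^2$. If $e\in C^4$ vanishes for $x\notin Q$, then
\begin{equation}\label{eq:DV}
D\cV(b)e=\int_{\cO}\Big(M^b\cdot e(\cdot,\mu^b)+(P^b)^\top\partial_ae(\cdot,\mu^b)\,\Lambda^b\Big)\,dt\,dx.
\end{equation}
\item[(iii)] In a time-consistent problem, $\Gamma^b=\Lambda^b=0$ for every $b$.
\end{itemize}
\end{proposition}

\begin{proof}
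By Lemmas \ref{lem:diff} and \ref{lem:inv} and the implicit function theorem, $\Phi(b,\mu)=0$ has a locally unique solution $\mu^b$ with a Lipschitz derivative. Every equilibrium near $\mu_0$ is interior and hence solves this equation.

Conversely, $\partial_a^jA^b$ is bounded and Lipschitz in $b$ in the supremum norm for $j\le3$. By Assumption \ref{ass}(iii), for $b$ close to $b_0$ the function $A^b(t,x,\cdot)$ is strictly concave on a ball of fixed radius around $\mu_0(t,x)$ and negative outside it. It vanishes together with its gradient at $\mu^b(t,x)$, which lies in that ball. Thus $A^b\le0$, and Taylor's formula gives \eqref{eq:quad}.

The operator $H-K$ at $b_0$ is invertible on $\cH^0$, on $L^2$ and on their intersection. By Lemma \ref{lem:diff}(ii), this remains true for nearby $b$. If $e$ vanishes for $x\notin Q$, then
\[
w=\partial_ae(\cdot,\mu^b)^\top P^b+K'^{\,b}e(\cdot,\mu^b)\in\cH^0\cap L^2.
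\]
By \eqref{eq:DPhi}, the derivative of $\mu^b$ in the direction $e$ is $v=(H^b-K^b)^{-1}w$, which also lies in $\cH^0\cap L^2$. Hence $\langle\Gamma^b,v\rangle=\langle\Lambda^b,w\rangle$, and \eqref{eq:DJ} gives \eqref{eq:DV}.

In a time-consistent problem, $\Delta^{s,y}=e^{-\alpha(t-s)}[\Delta]=0$, which proves (iii).
\end{proof}

From now on, quantities without superscripts refer to $(b_0,\mu_0)$, and $\bar\Sigma=\Sigma(\cdot,\mu_0)$. The \emph{adjoint} $\Lambda$ solves the forward Volterra equation
\begin{equation}\label{eq:adjoint}
H(u,z)\Lambda(u,z)=\Gamma(u,z)+\int_0^u\int\mathsf k(t,x;u,z)^\top\Lambda(t,x)\,dx\,dt.
\end{equation}
By (P2) and Lemma \ref{lem:inv}, both $\Gamma$ and $\Lambda$ belong to $L^1\cap L^\infty$.

\begin{definition}\label{def:I}
The price of time inconsistency is
\[
\cI=\int_0^T\int_Q|P(t,x)|_{\bar\Sigma}\,|\Lambda(t,x)|_H\,dx\,dt.
\]
\end{definition}

\begin{remark}
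By \eqref{eq:DJ}, $\Gamma$ is the policy gradient of the precommitment objective at the equilibrium. If $\Gamma=0$, then $\cI=0$. If $\Gamma\ne0$, then $\Lambda\ne0$, and so $\cI>0$ provided that $P\neq0$ almost everywhere and $Q$ is large enough.
\end{remark}

\section{Lower Bounds via Tilting the Drift}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and fix $k\ge4$ and a small $\delta>0$.
\begin{itemize}
\item[(i)] If $R\to\infty$ and $N=o(R^2)$, then
\[
\liminf 2R\,\Eval(N,R)\ge\cI^2,\qquad \liminf 2R\,\Epol(N,R)\ge\cI^2.
\]
\item[(ii)] If $\cI>0$ and $k\ge8$, then $\Eval(N,\infty)\ge cN^{-1+1/k}$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\cI>0$. Choose smooth functions $u:\cD\to\R^n$ and $\psi:\cD\to\R^d$, supported in the interior of $\cO$, such that
\[
|u|_{\bar\Sigma^{-1}}\le1,\qquad|\psi|_{H^{-1}}\le1,\qquad \cI':=\int_{\cO}(P\cdot u)(\psi\cdot\Lambda)>0.
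\]
The number $\cI'$ can be made arbitrarily close to $\cI$. To see this, approximate the directions of $\bar\Sigma^{1/2}P$ and $H^{1/2}\Lambda$ almost everywhere by test functions with values in the unit ball, and multiply by the smooth matrices $\bar\Sigma^{1/2}$ and $H^{1/2}$.

Let $\chi:\R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to one near zero. For small $h>0$, define
\[
e_h(t,x,a)=u\,\big(\psi\cdot(a-\mu_0)\big)\,\chi\Big(\frac{a-\mu_0}{h}\Big),\qquad b_\theta=b_0+\theta e_h.
\]
Then $\|e_h\|_{C^j}\le Ch^{1-j}$ for $0\le j\le k$. Moreover $e_h(\cdot,\mu_0)=0$ and $\partial_ae_h(\cdot,\mu_0)=u\psi^\top$. By \eqref{eq:DV},
\begin{equation}\label{eq:slope}
D\cV(b_0)e_h=\cI'.
\end{equation}

Fix a learner. By Girsanov's theorem, the likelihood ratio of $b_\theta$ to $b_0$ is $\exp(\theta\mathcal M-\theta^2\langle\mathcal M\rangle/2)$. Here $\mathcal M=\sum_i\int_0^T\sigma^{-1}e_h\cdot dW^i$, and $\langle\mathcal M\rangle$ is bounded. The family is therefore regular, with Fisher information
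\[
\mathsf I(\theta)=\Ex_{b_\theta}\sum_{i=1}^N\int_0^T|\sigma^{-1}e_h|^2(t,X^i_t,a^i_t)\,dt.
\]

(i) Fix $h$. By the choice of $u$ and $\psi$,
\[
|\sigma^{-1}e_h|^2\le(1+Ch)\,|a-\mu_0|_H^2\,\mathbf 1_{\{|a-\mu_0|\le h\}}.
\]
Both $\mu^{b_\theta}-\mu_0$ and $H^{b_\theta}-H$ are bounded by $C_h|\theta|$. Hence
\[
|a-\mu_0|_H^2\le(1+h)|a-\mu^{b_\theta}|_H^2+C_h\theta^2.
\]
We use \eqref{eq:quad} where $|a-\mu_0|\le h$, and $A^{b_\theta}\le0$ elsewhere. For all small $\theta$ this gives
\[
|\sigma^{-1}e_h|^2\le-2(1+Ch)A^{b_\theta}+C_h\theta^2\qquad\text{on }\cD\times\cA.
\]
So every learner that respects the budget satisfies
\begin{equation}\label{eq:info}
\mathsf I(\theta)\le2(1+Ch)R+C_hN\theta^2.
\end{equation}

Fix $L>0$. Draw $\theta$ from the density proportional to $\cos^2(\pi\sqrt R\,\theta/(2L))$ on $|\theta|\le L/\sqrt R$. This prior has Fisher information $\pi^2R/L^2$, and $b_\theta\in\cB_\delta$ on its support when $R$ is large. The van Trees inequality \citep{GL1995} states that
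\[
\Ex|\hat v-\cV(b_\theta)|^2\ge\frac{\big(\Ex\,\partial_\theta\cV(b_\theta)\big)^2}{\Ex\,\mathsf I(\theta)+\pi^2R/L^2}.
\]
Since $N\theta^2\le NL^2/R=o(R)$, relations \eqref{eq:slope} and \eqref{eq:info} yield, uniformly over learners,
\begin{equation}\label{eq:vt}
R\,\Ex|\hat v-\cV(b_\theta)|^2\ge\frac{\cI'^2}{2(1+Ch)+\pi^2/L^2}-o(1).
\end{equation}

If the learner returns a policy, apply \eqref{eq:vt} to $\hat v=\cJ(b_0,\hat\pi)$. The rewards and $X_T-X_0$ have second moments bounded uniformly over policies and initial states. Girsanov's theorem and the Cauchy--Schwarz inequality thus give
\[
|\cJ(b_\theta,\hat\pi)-\cJ(b_0,\hat\pi)|\le C\|\theta e_h\|_\infty\le ChL/\sqrt R.
\]
For both losses, the claim follows by letting $R\to\infty$, $h\to0$, $L\to\infty$ and $\cI'\to\cI$, in this order.

(ii) Take $h=N^{-1/(2k)}$ and $\theta=c_1h^{k-1}$. If $c_1$ is small, then $b_\theta\in\cB_\delta$, and the Kullback--Leibler divergence between the two laws is at most $CN\theta^2h^2=Cc_1^2\le1/2$. Since $k\ge8$, Proposition \ref{prop:sens} gives
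\[
\cV(b_\theta)-\cV(b_0)=c_1\cI'h^{k-1}+O(h^{2k-8})\ge ch^{k-1}.
\]
By Pinsker's inequality the total variation distance is at most $1/2$. Le Cam's two-point bound \citep[Chapter 2]{T2009} then shows that one of the two mean squared errors is at least $|\cV(b_\theta)-\cV(b_0)|^2/16\ge cN^{-1+1/k}$.
\end{proof}

\begin{remark}
Part (i) uses only smooth one-parameter families, so the bound does not come from the size of $\cB_\delta$. It applies in particular to the algorithm of \cite{GHY2026} when run on the present model. A learner whose actions stay within root mean square distance $\sigma_{\rm explore}\gg N^{-1/4}$ of the equilibrium has regret $O(N\sigma_{\rm explore}^2)$. Its worst-case mean squared error is then at least $c\,\cI^2/(N\sigma_{\rm explore}^2)$.
\end{remark}

\section{An Optimal Local Exploration Algorithm}\label{sec:alg}

The algorithm first builds a rough estimate $\hat b$ of the drift. It then corrects $\cV(\hat b)$ by estimating the linear term \eqref{eq:DV}. Set
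\[
D=n+d+1,\qquad \tau=\frac{D+8}{2k+D}.
\]

\begin{lemma}\label{lem:pilot}
From $N_p$ episodes one can construct $\hat b\in\cB_\delta$ such that, for every $b\in\cB_\delta$, with probability at least $1-CN_p^{-4}$,
\[
\|b-\hat b\|_{C^4}\le\varepsilon:=C\Big(\frac{\log N_p}{N_p}\Big)^{(1-\tau)/2}.
\]
\end{lemma}

\begin{proof}
In episode $i$, hold an independent action $a^i$ drawn uniformly from $\cA$. Let $\ell=(\log N_p/N_p)^{1/(2k+D)}$. Partition $\cO\times\cA$ into boxes $E$ by cutting each side into $\lceil1/\ell\rceil$ equal parts. Define
\[
\mathsf t_E=\sum_i\int_0^T\mathbf 1_E(t,X^i_t,a^i)\,dt,\qquad
Y_E(b')=\sum_i\int_0^T\mathbf 1_E(t,X^i_t,a^i)\big(dX^i_t-b'(t,X^i_t,a^i)\,dt\big).
\]
Let $\hat b$ minimize $\max_E|Y_E(b')|$ over a finite $\ell^k$-net of $\cB_\delta$ in the supremum norm.

The summands of $\mathsf t_E$ are independent and bounded, and $\Ex_b\mathsf t_E\asymp N_p\ell^D$ by (P2). Each component of $Y_E(b)$ is the terminal value of a continuous martingale with quadratic variation at most $C\mathsf t_E$. We apply the Chernoff bound, the exponential martingale inequality, and a union bound over the $O(N_p)$ boxes. With probability at least $1-CN_p^{-4}$, every box satisfies
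\[
\mathsf t_E\asymp N_p\ell^D,\qquad|Y_E(b)|\le C\sqrt{N_p\ell^D\log N_p}=CN_p\ell^{D+k}.
\]
On this event, the same bound with a larger $C$ holds at the net point nearest to $b$, and hence at $\hat b$.

Put $e=b-\hat b$. The quantity $(Y_E(\hat b)-Y_E(b))/\mathsf t_E$ is an average of $e$ over $E$, and it is $O(\ell^k)$. Therefore $\|e\|_\infty\le C\ell^k+C\ell\|e\|_{C^1}$. Since $\|e\|_{C^k}\le2\delta$, interpolation gives $\|e\|_{C^j}\le C\|e\|_\infty^{1-j/k}$. With $j=1$, Young's inequality yields $\|e\|_\infty\le C\ell^k$. With $j=4$, we get $\|e\|_{C^4}\le C\ell^{k-4}$, which is the claim.
\end{proof}

Let $\pi$ be a policy and $w\in L^2(\cO;\R^n)$, extended by zero. From an episode run under $\pi$, we compute
\[
Z(\pi,w)=\int_0^T\frac{w}{\rho^{\hat b,\pi}}(t,X_t)\cdot\big(dX_t-\hat b(t,X_t,\pi(t,X_t))\,dt\big).
\]

\begin{lemma}\label{lem:probe}
Fix $b,\hat b\in\cB_\delta$ such that $e=b-\hat b$ satisfies $\|e\|_{C^4}\le\varepsilon$. For $\pi$ near $\mu_0$ in $\cH^0$,
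\begin{align*}
\big|\Ex_bZ(\pi,w)-\langle w,e(\cdot,\pi)\rangle\big|&\le C\varepsilon^2\|w\|_2,\\
\big(\Ex_bZ(\pi,w)^2\big)^{1/2}&\le\Big(\int_{\cO}\frac{\rho^{b,\pi}}{(\rho^{\hat b,\pi})^2}\,|w|_{\Sigma(\cdot,\pi)}^2\Big)^{1/2}+C\varepsilon\|w\|_2.
\end{align*}
\end{lemma}

\begin{proof}
Under $b$ we have $dX-\hat b\,dt=e\,dt+\sigma\,dW$. Hence
\[
\Ex_bZ(\pi,w)=\int_{\cO}\frac{\rho^{b,\pi}}{\rho^{\hat b,\pi}}\,w\cdot e(\cdot,\pi).
\]
By (P2), both densities lie between two positive constants on $\cO$. By Lemma \ref{lem:diff}(ii), their $L^2$ distance is at most $C\varepsilon$. This proves the first bound. The second follows from It\^o's isometry for the stochastic integral and the Cauchy--Schwarz inequality for the drift term.
\end{proof}

We now choose the exploration. Where $(t,x)\in\cO$, $P\neq0$ and $\Lambda\ne0$, set
\begin{equation}\label{eq:design}
\zeta_*=\Big(\frac{|P|_{\bar\Sigma}}{\rho\,|\Lambda|_H}\Big)^{1/2}\Lambda,\qquad
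w_0=\Big(\frac{\rho\,|\Lambda|_H}{|P|_{\bar\Sigma}}\Big)^{1/2}P,
\end{equation}
and set both to zero elsewhere. These functions are bounded, and
\begin{equation}\label{eq:balance}
w_0\zeta_*^\top=P\Lambda^\top\ \text{ on }\cO,\qquad
\int_{\cO}\rho\,|\zeta_*|_H^2=\int_{\cO}\frac{|w_0|_{\bar\Sigma}^2}{\rho}=\cI.
\end{equation}
The first integral will measure regret and the second variance.

Fix a smooth $\zeta_0$ supported in $\cO$ with $\|\zeta_0\|_\infty\le\|\zeta_*\|_\infty$ and $\|\zeta_0-\zeta_*\|_2\le\delta$. Let $\zeta_1,\dots,\zeta_d$ be the coordinate vectors of $\R^d$. Hats denote evaluation at $(\hat b,\mu^{\hat b})$, and $\bar Z(\pi,w)$ is the average of $Z(\pi,w\mathbf 1_{\cO})$ over the batch of episodes run under $\pi$. The constant $C_0$ in Algorithm \ref{alg} is fixed in the proof below.

\begin{algorithm}[ht]
\caption{\textbf{Learning the Equilibrium Value by Exploring along the Adjoint}}\label{alg}
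\textbf{Input:} number of episodes $N$, regret budget $R$, model class $\cB_\delta$.
\begin{algorithmic}[1]
\State Run $N_p=\lceil R/\log R\rceil$ episodes and compute $\hat b$ as in Lemma \ref{lem:pilot}.
\State Compute $\hat\mu,\hat P,\hat\Lambda,\hat M$. Let $w_1,\dots,w_d$ be the columns of $\hat P\hat\Lambda^\top-w_0\zeta_0^\top$ on $\cO$.
\State Set $N_0=\lfloor N/4\rfloor$, $N_1=\dots=N_d=\lfloor\delta N_0\rfloor$, and $h^2=R/(N_0(\cI+C_0\delta))$.
\State For $j=0,\dots,d$, run $N_j$ episodes under each of the policies $\hat\mu\pm h\zeta_j$.
\State Run all remaining episodes under $\hat\mu$.
\State Project the following number onto a fixed compact interval containing $\cV(\cB_\delta)$, and return the result $\hat v$:
\[
\cV(\hat b)+\bar Z(\hat\mu,\hat M)+\sum_{j=0}^d\frac{\bar Z(\hat\mu+h\zeta_j,w_j)-\bar Z(\hat\mu-h\zeta_j,w_j)}{2h}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
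Let Assumption \ref{ass} hold, let $\delta>0$ be small, and let $R=N^{1/q}$ with $N\to\infty$.
\begin{itemize}
\item[(i)] If $1+\tau/2<q<2-2\tau$, then, with $C$ independent of $\delta$,
\[
\cI^2\le\liminf2R\,\Eval(N,R)\le\limsup2R\,\Eval(N,R)\le\cI^2+C\delta.
\]
If $\cI>0$, the same holds for $\Epol$.
\item[(ii)] If the problem is time-consistent and $1\le q<2-2\tau$, then
\[
\Eval(N,R)=O(1/N),\qquad\Epol(N,R)\le R^{-2+2\tau+o(1)}.
\]
\item[(iii)] If $\cI>0$ and $k>8+D/2$, then $\Eval(N,\infty)\asymp N^{-1+1/k}$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are in Theorem \ref{thm:lower}. In each case below, the event on which Lemma \ref{lem:pilot} fails has probability $o(N^{-2})$. Losses and the regret per episode are bounded, so this event is negligible. We condition on the pilot episodes and assume that $e=b-\hat b$ satisfies $\|e\|_{C^4}\le\varepsilon$. The remaining episodes are then independent. All estimates are uniform in $b$ and $\hat b$.

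(i) We have $h\asymp R^{(1-q)/2}\to0$ and $\varepsilon=R^{-(1-\tau)/2+o(1)}$. The conditions on $q$ give
\begin{equation}\label{eq:orders}
\varepsilon=o(h),\qquad\varepsilon^2/h=o(R^{-1/2}),\qquad h^2\varepsilon=o(R^{-1/2}).
\end{equation}
The policies $\hat\mu\pm h\zeta_j$ are within $C\delta+o(1)$ of $\mu_0$ in $\cH^0$. At least $N/4$ episodes remain for line 5. By \eqref{eq:balance} and Proposition \ref{prop:sens}(ii), $\|w_j\|_2\le C\delta$ for $j\ge1$.

\emph{Regret.} The pilot costs $O(N_p)=o(R)$. By \eqref{eq:quad} and \eqref{eq:orders}, an episode under $\hat\mu$ costs $o(h^2)$, and an episode under $\pi=\hat\mu\pm h\zeta_j$ costs
\[
\frac{h^2}{2}\int_{\cD}\rho^{b,\pi}|\zeta_j|_{H^b}^2+o(h^2).
\]
The integral is bounded for $j\ge1$. For $j=0$ it is at most $\cI+C\delta+o(1)$, by \eqref{eq:balance} and Lemma \ref{lem:diff}(ii). The total regret is thus at most $N_0h^2(\cI+C\delta)+o(R)$, with $C$ independent of $C_0$ and $\delta$. We fix $C_0>C$. The budget is then respected for large $N$.

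\emph{Bias.} Since $\hat P\hat\Lambda^\top=\sum_{j=0}^dw_j\zeta_j^\top$ on $\cO$, Proposition \ref{prop:sens} gives
\[
\cV(b)=\cV(\hat b)+\langle\hat M,e(\cdot,\hat\mu)\rangle+\sum_{j=0}^d\langle w_j,\partial_ae(\cdot,\hat\mu)\zeta_j\rangle+O(\varepsilon^2).
\]
The central difference $(e(\cdot,\hat\mu+h\zeta_j)-e(\cdot,\hat\mu-h\zeta_j))/(2h)$ approximates $\partial_ae(\cdot,\hat\mu)\zeta_j$ within $Ch^2\varepsilon$. By Lemma \ref{lem:probe}, the bias before projection is $O(\varepsilon^2/h+h^2\varepsilon)=o(R^{-1/2})$.

\emph{Variance.} By Lemma \ref{lem:probe}, Lemma \ref{lem:diff}(ii) and \eqref{eq:balance}, the variance of $Z(\hat\mu\pm h\zeta_0,w_0)$ is at most $\cI+C\delta+o(1)$. For $j\ge1$, the corresponding variance is at most $C\delta^2$. So the variance before projection is at most
\[
\frac CN+\frac{\cI+C\delta+o(1)}{2N_0h^2}+\frac{C\delta^2}{\delta N_0h^2}\le\frac{\cI^2+C\delta+o(1)}{2R}.
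\]
Projection does not increase the error. This proves the claim for $\Eval$.

\emph{The policy.} If $\cI>0$, then $\Gamma\ne0$. Fix a test function $v_0$ with $\langle\Gamma,v_0\rangle=1$. For small $\delta$, we have $\langle\hat\Gamma,v_0\rangle\ge1/2$. The number
\[
\vartheta=\cV(b)-\cV(\hat b)-\langle\hat\Gamma',e(\cdot,\hat\mu)\rangle
\]
satisfies $|\vartheta|\le C_1\varepsilon$ for a fixed $C_1$. Let $\hat\vartheta$ be the projection of $\hat v-\cV(\hat b)-\bar Z(\hat\mu,\hat\Gamma')$ onto $[-C_1\varepsilon,C_1\varepsilon]$, and return $\hat\pi=\hat\mu+\hat\vartheta v_0/\langle\hat\Gamma,v_0\rangle$. By Lemma \ref{lem:diff}(i),
\[
\cJ(b,\hat\pi)-\cV(b)=\hat\vartheta-\vartheta+O(\varepsilon^2).
\]
By Lemma \ref{lem:probe}, the root mean square of $\hat\vartheta-\vartheta$ exceeds that of $\hat v-\cV(b)$ by at most $O(N^{-1/2}+\varepsilon^2)=o(R^{-1/2})$.

(ii) After the same pilot, use only $\hat\mu$. The regret is $O(N_p+N\varepsilon^2)=o(R)$. Since $\hat\Lambda=0$, the estimator $\cV(\hat b)+\bar Z(\hat\mu,\hat M)$ has bias $O(\varepsilon^2)$ and variance $O(1/N)$. We project it as before. Since $\Gamma^b=0$, we also have $\cJ(b,\hat\mu)-\cV(b)=O(\varepsilon^2)$. Both claims follow from $\varepsilon^4=R^{-2+2\tau+o(1)}=o(1/N)$.

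(iii) Take $N_p=\lfloor N/2\rfloor$ and $h=N^{-1/(2k)}$. The condition on $k$ says that $\tau<1/2$, so $\varepsilon^2=o(h^k)$. Choose $c_0,\dots,c_{k-1}$ such that $\sum_lc_l\varphi(l)=\varphi'(0)$ for all polynomials $\varphi$ of degree less than $k$. Split the remaining episodes evenly among the $kd+1$ averages in
\[
\cV(\hat b)+\bar Z(\hat\mu,\hat M)+\frac1h\sum_{j=1}^d\sum_{l=0}^{k-1}c_l\,\bar Z(\hat\mu+lh\zeta_j,\hat\Lambda_j\hat P).
\]
By Taylor's formula, Proposition \ref{prop:sens} and Lemma \ref{lem:probe}, the bias is $O(h^{k-1}+\varepsilon^2/h)=O(h^{k-1})$. The variance is $O(1/(Nh^2))=O(h^{2k-2})$. Projecting as before completes the proof.
\end{proof}

\begin{remark}
Every $q\in(1,2)$ is covered by part (i) once $k$ is large enough. We have not optimized the smoothness requirement, and we do not treat budgets $R=O(\sqrt N)$. Algorithm \ref{alg} is model-based and uses the center $b_0$ in the design \eqref{eq:design}. It shows that the lower bound is attained, and we make no claim about its computational cost.
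\end{remark}

\section{Financial Applications}\label{sec:example}

In this section $n=d=1$, and $\nu$ is a fixed Gaussian density.

\subsection{Mean-Variance Portfolio Selection}

Consider a Black--Scholes market with volatility $\sigma_0>0$ and Sharpe ratio $\kappa>0$. With wealth and the risky position measured in time-$T$ money, the reference model is
\[
dX_t=\kappa\sigma_0a_t\,dt+\sigma_0a_t\,dW_t.
\]
Take $r=0$, $F(s,y,x)=(x-y)-\frac\gamma2(x-y)^2$ and $G(y,z)=\frac\gamma2(z-y)^2$. Then
\[
V(t,x)+x=\Ex_{t,x}[X_T]-\frac\gamma2\operatorname{Var}_{t,x}(X_T).
\]
The equilibrium of \cite{BC2010} is the constant $\mu_0=\kappa/(\gamma\sigma_0)$. We let $\cA=[\mu_0/2,2\mu_0]$.

\begin{proposition}\label{prop:MV}
Assumption \ref{ass} holds. There is a constant $C_1$ such that, if $Q\supset[-C_1T,C_1T]$, then
\[
\lim_{T\to\infty}\frac{\log\cI}{T}=\frac{27}{128}\,\kappa^2.
\]
\end{proposition}

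\begin{proof}
The change of variables $(t,x,a)\mapsto(\kappa^2t,\gamma x,a/\mu_0)$ reduces the problem to $\kappa=\sigma_0=\gamma=1$ with horizon $\kappa^2T$. It multiplies $\cI$ by a constant independent of $T$. In these units, $\mu_0=1$ and
\[
g=x+T-t,\qquad f^{s,y}=(g-y)-\tfrac12(g-y)^2-\tfrac12(T-t),\qquad U^{s,y}=f^{s,y}+(T-s)g.
\]
A direct computation gives
\[
A^{s,y}(t,x,a)=-\tfrac12(a-1)^2-\big((x-y)-(t-s)\big)(a-1).
\]
This verifies Assumption \ref{ass}. It also gives $H=P=\bar\Sigma=1$, so that $\cI=\int_{\cO}|\Lambda|$.

Let $\phi_\theta$ be the centered Gaussian density with variance $\theta$. Here $B=\partial_x+\partial_{xx}$ and $Bg=1$, so \eqref{eq:kernel} becomes
\[
\mathsf k(t,x;u,z)=\phi_\theta(w)+w\phi_\theta'(w)-w\phi_\theta''(w),\qquad\theta=u-t,\quad w=z-x-\theta.
\]
Neither $\mathsf k$ nor $\Gamma$ depends on $T$, and hence neither does $\Lambda$. Write $\tilde\varphi(\xi)=\int e^{i\xi x}\varphi(x)\,dx$. Then
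\begin{align*}
\int e^{i\xi(z-x)}\mathsf k(t,x;u,z)\,dz&=\big(-2i\xi+(\xi^2+i\xi^3)\theta\big)e^{(i\xi-\xi^2/2)\theta},\\
\tilde\Gamma(t,\xi)&=-i\xi t\,\tilde\nu(\xi)e^{(i\xi-\xi^2/2)t}.
\end{align*}
Put $\tilde\Lambda(t,\xi)=\tilde\nu(\xi)e^{(i\xi-\xi^2/2)t}\eta(t)$. Equation \eqref{eq:adjoint} becomes
\[
\eta(u)=-i\xi u+\int_0^u\big(-2i\xi+(\xi^2+i\xi^3)(u-t)\big)\eta(t)\,dt.
\]
Differentiating twice, we find that $Y=e^{i\xi t}\eta$ solves $Y''=i\xi^3Y$ with $Y(0)=0$ and $Y'(0)=-i\xi$. Therefore
\begin{equation}\label{eq:MV}
\tilde\Lambda(t,\xi)=-i\xi\,\tilde\nu(\xi)\,e^{-\xi^2t/2}\,\frac{\sinh\big(t\sqrt{i\xi^3}\big)}{\sqrt{i\xi^3}}.
\end{equation}

The growth rate at frequency $\xi$ is $|\xi|^{3/2}/\sqrt2-\xi^2/2$. Its maximum is $27/128$, attained at $|\xi|=9/8$. The entire function $w\mapsto\sinh(\sqrt w)/\sqrt w$ and its derivative are $O(e^{|\operatorname{Re}\sqrt w|})$. Hence, for $t\ge1$,
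\[
ce^{27t/128}\le|\tilde\Lambda(t,9/8)|\le\|\Lambda(t,\cdot)\|_{L^1(\R)}\le C\|\tilde\Lambda(t,\cdot)\|_{H^1(\R)}\le Ct^4e^{27t/128}.
\]

It remains to restrict the integral to $Q$. The explicit formulas give
\[
\int e^{|z-x|}|\mathsf k|\,dz\le C\theta^{-1/2}e^{C\theta},\qquad\int e^{|x|}|\Gamma(t,x)|\,dx\le Ce^{Ct}.
\]
For large $C_1$, the operator $K^*$ thus has norm at most $1/2$ on $L^1(e^{|x|-C_1t}dt\,dx)$, and $\Gamma$ is bounded in that space, uniformly in $T$. It follows that $\int_0^T\int_{|x|>C_1T}|\Lambda|\le C$, which completes the proof.
\end{proof}

\begin{remark}
By \eqref{eq:MV}, $\int\Lambda(t,x)\,dx=0$. The price in this example therefore comes from the possibility that the marginal return on the risky position depends on wealth. A parameterization by constant coefficients, as in the first experiment of \cite{GHY2026}, excludes that possibility in advance.
\end{remark}

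\subsection{Investment under Non-exponential Discounting}

The tracking problem of \cite{GHY2026} has degenerate and unbounded coefficients, so Assumption \ref{ass} does not cover it. We consider a simpler model that admits the same discount functions. Capital follows $dX_t=a_t\,dt+dW_t$ and earns a linear profit, and investment has a quadratic cost.

Let $\beta$ be smooth on $\R$, and positive and integrable on $[0,\infty)$, with $\beta(0)=1$. Put $\bar\beta(t)=\int_t^\infty\beta(u)\,du$, and take
\[
r(s,y,t,x,a)=\beta(t-s)\big(x-y-\tfrac12a^2\big),\qquad F(s,y,x)=\bar\beta(T-s)(x-y),\qquad G=0.
\]
The terminal reward values the remaining capital as a perpetuity. Let $\cA$ contain $\bar\beta(0)$ in its interior.

\begin{proposition}\label{prop:discount}
Assumption \ref{ass} holds with $\mu_0=\bar\beta(0)$, and
\[
\lim_{Q\uparrow\R}\cI\ \ge\ \bar\beta(0)\int_0^T\big|\bar\beta(t)-\bar\beta(0)\beta(t)\big|\,dt.
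\]
Consequently, $\cI=0$ for all $T$ and $Q$ if and only if $\beta$ is exponential on $[0,\infty)$.
\end{proposition}

\begin{proof}
Under a constant policy, $\partial_xU^{s,y}(t,x)=\bar\beta(t-s)$. For $\mu_0=\bar\beta(0)$, this gives $A=-\frac12(a-\mu_0)^2$, $H=1$ and $P=\bar\beta(0)$. It also gives $\Delta^{s,y}(t,x)=\mathsf d(t-s)$, where $\mathsf d=\bar\beta-\bar\beta(0)\beta$. The kernel $\mathsf k=\mathsf d(u-t)\partial_xp$ integrates to zero in $z$. Integrating \eqref{eq:adjoint} in $z$ yields $\int\Lambda(t,z)\,dz=\mathsf d(t)$, and the bound follows. If $\mathsf d=0$ on $[0,\infty)$, then $\Gamma=0$ and $\cI=0$. Finally, $\mathsf d=0$ is the equation $\bar\beta=-\bar\beta(0)\bar\beta'$, which characterizes exponential discounting.
\end{proof}

For $\beta(t)=\lambda e^{-\alpha_1t}+(1-\lambda)e^{-\alpha_2t}$ with $0<\alpha_1<\alpha_2$, we have
\[
\mathsf d(t)=\lambda(1-\lambda)\big(\alpha_1^{-1}-\alpha_2^{-1}\big)\big(e^{-\alpha_1t}-e^{-\alpha_2t}\big).
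\]
Take $Q$ large and $(k,q)$ as in Theorem \ref{thm:upper}(i). The minimax mean squared error for the value is then $O(1/N)$ at $\lambda=1$, and of exact order $N^{-1/q}$ for every $\lambda\in(0,1)$. In this model, an arbitrarily small departure from exponential discounting changes the best rate that any learner can achieve.

\end{document}
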